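# Near-Optimal Multi-Round Allocation with Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruitment program distributes a limited number of referral vouchers over several rounds, and each round's recruits become the next round's recruiters. For this problem, Pan et al. (2026) state an error bound against the best policy that is greedy within rounds. Their bound contains a heterogeneity term that is quadratic in the budget and remains even when the model is known. We remove both this term and the restriction on the benchmark. For every fixed discount factor, we compute a $(1-\varepsilon)$-optimal policy from population samples in time $2^{O(\varepsilon^{-5})}$ times a polynomial in the budget and frontier size. No fully polynomial scheme exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under misspecification, we bound the additional loss and prove matching lower bounds in total variation. We also show that the population term of the earlier bound is incorrect as stated, and we recover it for relative errors.

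## 1. Introduction

In respondent-driven sampling (Heckathorn, 1997), participants receive vouchers with which to enroll their peers. A voucher that is issued and never redeemed is lost. The planner must therefore balance recruits now, vouchers saved for later, and the risk that the referral chains die out.

**The existing guarantee.** Pan et al. (2026) model this problem with a budget $r$, a discount factor $\gamma$, a frontier of referral distributions $\mathcal D_{1:n}$, and a population $\mathcal P$ from which future recruits are drawn. Their policy plans with estimates $\widehat{\mathcal D}_{1:n}$ and $\widehat{\mathcal P}$. Their main result (Theorem 7.2 there) states that its loss against the best greedy within-round policy is at most

$$
2(1+\gamma)r\sum_{i}\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}+c_{r,\gamma}\|\mathcal P-\widehat{\mathcal P}\|_{\rm TV}+c_{r,\gamma}\,r\,\mathbb E_{\mathcal D\sim\mathcal P}\|\mathcal D-\bar{\mathcal D}\|_{\rm TV}. \tag{1}
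$$

Here $c_{r,\gamma}=2\gamma r/(1-\gamma)$, and $\bar{\mathcal D}$ is the mean distribution. No policy earns more than $r$, so the last term makes (1) vacuous once the heterogeneity exceeds $(1-\gamma)/(2\gamma r)$.

**Our approach.** We keep their idea of a table indexed by budget and frontier size. Our table, however, accounts for the planner observing future recruits and allocating freely among them. Each backup then maximizes the expected utility of a sum of independent variables. Backup errors compound over about $\log b$ rounds, where $b$ is the total budget, so each backup needs accuracy $\delta\approx1/\log b$. Our main technical step attains this accuracy in time *subexponential* in $1/\delta$.

**Our contributions.** Let $V^*$ be the optimal value over all policies.

**1.** We give an efficiently computable policy whose loss against $V^*$ is at most

$$
\varepsilon V^*+r\sum_i\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}+\gamma r^2\|\mathcal P-\widehat{\mathcal P}\|_{\rm TV}
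$$

for arbitrarily heterogeneous populations (Theorem 7.3). The greedy benchmark of (1) can be smaller than $V^*$ by a factor $\Omega(\gamma r)$ (Proposition 5.1).

**2.** We show that none of the three terms can be substantially improved. The running time cannot be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.2). The frontier coefficient is optimal as $\varepsilon\to0$, and the population coefficient is optimal up to an absolute constant (Proposition 7.4).

**3.** We give a counterexample to (1), so its smaller population coefficient is not valid in total variation (Proposition 7.5). Our policy attains that coefficient, $c_{r,\gamma}$, when the population error is relative.

All proofs appear in the appendices.

## 2. Related work

**Allocation for network recruitment.** The model and the use of a population-level table are due to Pan et al. (2026). Kong et al. (2026) study a more general model in which recruits depend on their referrers. They prove a $(1-1/e)$ guarantee for one round of a learned surrogate objective. Neoh et al. (2026) study one round with privately known types. To our knowledge, no approximation scheme for the multi-round optimum was known.

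**Expected utility maximization.** Li and Deshpande (2011) and Bhalgat and Khanna (2014) give approximation schemes for concave utilities of independent sums. Li and Yuan (2013) obtain additive schemes by Poisson approximation. Truncating the utility and treating small items linearly are ideas from this line of work. The scheme of Li and Deshpande takes time $n^{\operatorname{poly}(1/\delta)}$, which is only quasi-polynomial at the accuracy we need. Our utilities also need not be concave.

Fu, Li and Xu (2018) and Segev and Singla (2021) give schemes for adaptive probing and stopping problems. There the items are fixed in advance, whereas here earlier decisions generate them.

**Sampling and approximate dynamic programming.** Our covering lemma builds on Maurey's empirical method (Pisier, 1981) and its combination with a coarse net (Ball and Pajor, 1990). Enumerating short samples follows Lipton, Markakis and Mehta (2003). Keeping a few partial solutions that serve every completion is the idea of representative families (Monien, 1985). The telescoping in our multi-round analysis is standard (Kearns and Singh, 2002; Munos and Szepesvári, 2008).

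## 3. Model and Problem Formulation

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $|\mathbf k|=\sum_i k_i$. Total variation distance is the largest difference between the probabilities of an event.

**States and transitions.** The total budget is $b\ge3$. A state $(r,\mathcal D_{1:n})$ lists the remaining budget $r\le b$ and one distribution on $\mathbb N$ for each frontier member. An action is a round budget $s\in[r]$ and an allocation $\mathbf k\in\mathbb N^n$ with $|\mathbf k|\le s$. Independent capacities $X_i\sim\mathcal D_i$ then produce

$$N(\mathbf k)=\sum_i\min\{k_i,X_i\}$$

recruits. The budget falls to $r-s$, and the recruits replace the frontier. Their distributions are drawn i.i.d. from $\mathcal P$ and observed on arrival. The process ends when the budget or the frontier runs out. Excluding $s=0$ loses nothing, because that choice ends the process.

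**Objective.** Let $N_t$ count the recruits of round $t$, and let $\gamma\in(0,1)$. A policy $\pi$ has value $V^\pi_{\mathcal P}=\mathbb E\sum_{t\ge1}\gamma^{t-1}N_t$. We write $V^*_{\mathcal P}$ for the maximum over all policies.

**Input.** Each distribution is given by its survival probabilities $\Pr(X\ge\ell)$ for $\ell\in[b]$. The population estimate $\widehat{\mathcal P}$ is accessed only through independent samples. Running times count samples and arithmetic operations.

## 4. Single-Round Allocation

Call $u:\mathbb N\to\mathbb R_{\ge0}$ *regular* if $u(0)=0$, $u$ is nondecreasing, and $u(m)/m$ is nonincreasing for $m\ge1$. Sums, minima and maxima of regular functions are regular. The definition implies subadditivity and a bound on slopes:

$$
0\le u(x+y)-u(x)\le u(y),\qquad u(x+y)-u(x)\le y\,\frac{u(x)}{x}\quad(x\ge1). \tag{2}
$$

A utility given on $\{0,\dots,b\}$ is extended to be constant from $b$ onward, which preserves regularity.

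**Theorem 4.1 (Subexponential single-round scheme).** *Given $\mathcal D_{1:n}$, $s\in[b]$, a regular $u$ and $\delta\in(0,1/4]$, a deterministic algorithm finds $\mathbf k$ with $|\mathbf k|\le s$ and*

$$\mathbb E\,u(N(\mathbf k))\ge(1-\delta)\max_{|\mathbf k'|\le s}\mathbb E\,u(N(\mathbf k')).$$

*Its running time is $\operatorname{poly}(n,b)\cdot\exp\big(O(\delta^{-4/5}\log^5(\delta^{-1}\log b))\big)$.*

The rest of the frontier affects a group of individuals only through a marginal utility $y\mapsto\mathbb E[u(Z+y)-u(Z)]$. We approximate all such functions by a small family. We then merge groups recursively, keeping one allocation for each member of the family.

## 5. Multi-Round Planning

The greedy rule gives each voucher to whoever is most likely to redeem it. This maximizes $\mathbb E N(\mathbf k)$ (Pan et al., 2026, Theorem 4.2), but it ignores the risk of extinction.

**Proposition 5.1 (Cost of greedy allocation).** *For every even $r\ge4$, there is an instance with a homogeneous population in which $V^*_{\mathcal P}\ge\gamma r/4$ and every greedy within-round policy has value at most $4$.*

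Dropping the greedy restriction makes planning hard, even when the last term of (1) is zero.

**Theorem 5.2 (No fully polynomial scheme).** *Fix a rational $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm computes and executes a policy that is $(1-\varepsilon)$-optimal with probability at least $3/4$, in time polynomial in the input length, $b$ and $1/\varepsilon$. This holds even if $\mathcal P$ is a known point mass.*

## 6. A Tractable Population-Level Surrogate

We build a table $W(r,m)$ for $0\le r,m\le b$, with $W(0,m)=W(r,0)=0$. Define $u_r(m)=m+\gamma W(r,m)$ and

$$
\Phi(r,\mathcal D_{1:m})=\max_{s\in[r],\ |\mathbf k|\le s}\mathbb E\,u_{r-s}(N(\mathbf k)),\qquad
\Phi_{\mathcal Q}(r,m)=\mathbb E_{\mathcal D_{1:m}\sim\mathcal Q^{\otimes m}}\Phi(r,\mathcal D_{1:m}).
$$

We set $\Phi=0$ if $r=0$ or $m=0$. The maximum lies inside the population average, so heterogeneity is not averaged away.

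**The policy.** The routine $\mathsf{Alloc}(r,\mathcal D_{1:m})$ applies Theorem 4.1 to $u_{r-s}$ for every $s\in[r]$ and returns the best action found. Its objective value is at least $(1-\delta)\Phi(r,\mathcal D_{1:m})$. Our policy $\widehat\pi$ calls $\mathsf{Alloc}$ in every round.

**The table.** Fix a failure probability $\xi\in(0,1)$. For $r=1,\dots,b$:

1. For each $m\in[b]$, average the objective value of $\mathsf{Alloc}(r,\cdot)$ over $\lceil 2b^2\delta^{-2}\ln(2b^2/\xi)\rceil$ fresh frontiers drawn from $\widehat{\mathcal P}^{\otimes m}$.
2. Subtract $\delta/2$ from the average, and call the positive part $a(r,m)$.
3. Set $W(r,m)=(1-\delta)\max_{m'\in[b]}a(r,m')\min\{1,m/m'\}$.

Step 3 makes $W(r,\cdot)$ regular, so Theorem 4.1 applies in later rows. By induction, $W(r,m)\le r$, and $0\le u_{r-s}(N(\mathbf k))\le r$ for every feasible action.

**Proposition 6.1 (Accuracy of the surrogate).** *With probability at least $1-\xi$, for all $0\le r,m\le b$,*

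$$
(1-\delta)^2\,\Phi_{\widehat{\mathcal P}}(r,m)-\delta m\;\le\;W(r,m)\;\le\;(1-\delta)\,\Phi_{\widehat{\mathcal P}}(r,m). \tag{3}
$$

## 7. Robustness Analysis

Suppose now that the table is built from $\widehat{\mathcal P}$, while recruits come from $\mathcal P$. Suppose also that the policy sees only estimates $\widehat{\mathcal D}_{1:n}$ of the initial frontier.

We measure population error in the manner of approximate differential privacy (Dwork et al., 2006). For $\alpha,\beta\in[0,1]$, call the populations *$(\alpha,\beta)$-close* if every event $A$ satisfies

$$(1-\alpha)\widehat{\mathcal P}(A)\le\mathcal P(A)+\beta\quad\text{and}\quad(1-\alpha)\mathcal P(A)\le\widehat{\mathcal P}(A)+\beta.$$

Any two populations are $(0,\|\mathcal P-\widehat{\mathcal P}\|_{\rm TV})$-close.

### 7.1 Single-round errors

**Proposition 7.1 (Frontier error).** *If $\mathsf{Alloc}(r,\widehat{\mathcal D}_{1:n})$ returns $(\hat s,\hat{\mathbf k})$, then under the true distributions*

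$$\mathbb E\,u_{r-\hat s}(N(\hat{\mathbf k}))\ge(1-\delta)\Phi(r,\mathcal D_{1:n})-r\sum_i\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}.$$

**Proposition 7.2 (Population error).** *If $\mathcal P$ and $\widehat{\mathcal P}$ are $(\alpha,\beta)$-close, then $|\Phi_{\mathcal P}(r,m)-\Phi_{\widehat{\mathcal P}}(r,m)|\le(\alpha+\beta m)r$.*

### 7.2 Multi-round error decomposition

**Theorem 7.3 (Main theorem).** *Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon(1-\gamma)/(4\ln b)$. Building the table and executing $\widehat\pi$ take time*

$$2^{O((\varepsilon(1-\gamma))^{-5})}\cdot\operatorname{poly}(n,b)\cdot\log(2/\xi).$$

*With probability at least $1-\xi$ over the table, the following holds for every $r\le b$, all $\mathcal D_{1:n}$ and $\widehat{\mathcal D}_{1:n}$, and every $\mathcal P$ that is $(\alpha,\beta)$-close to $\widehat{\mathcal P}$:*

$$
V^{\widehat\pi}_{\mathcal P}(r,\mathcal D_{1:n})\ge(1-\varepsilon)V^*_{\mathcal P}(r,\mathcal D_{1:n})-r\sum_{i=1}^n\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}-c_{r,\gamma}\,\alpha-\gamma r^2\beta.
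$$

**Interpretation of the bound.** With exact estimates, the policy is within a factor $1-\varepsilon$ of the unrestricted optimum for every population.

Relative population error costs only linearly in $r$. For example, suppose both populations are supported on the same finitely many types, each of mass at least $\mu$. Then we may take $\beta=0$ and $\alpha=\min\{1,\|\mathcal P-\widehat{\mathcal P}\|_{\rm TV}/\mu\}$.

Later frontiers may also be observed with noise, provided that the estimates are independent of the capacities given the true distributions. Proposition 7.1 then applies in every round. The frontier term becomes $\mathbb E\sum_t\gamma^{t-1}r_{t-1}\sum_i\|\mathcal D_i^{(t)}-\widehat{\mathcal D}_i^{(t)}\|_{\rm TV}$, where $r_{t-1}$ is the budget entering round $t$.

**On the dependence on $r$.** Both total variation coefficients are forced, regardless of computation.

**Proposition 7.4 (Lower bounds).**

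*(a) Suppose a policy has loss at most $\varepsilon V^*_{\mathcal P}+Cr\sum_i\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}$ whenever $\widehat{\mathcal P}=\mathcal P$. Then $C\ge1-2\varepsilon$.*

*(b) Let $r$ be even and $0<\beta\le2/r$. There are a known frontier and an estimate $\widehat{\mathcal P}$ such that every policy loses at least $\gamma r^2\beta/43$ under some $\mathcal P$ with $\|\mathcal P-\widehat{\mathcal P}\|_{\rm TV}\le\beta$.*

The proof of (1) applies the data-processing inequality to a single draw from $\mathcal P$, although a frontier consists of many draws. The statement fails as well.

**Proposition 7.5 (Counterexample to (1)).** *Fix $\gamma\in(0,1)$ and an integer $d\ge2$. There are instances with $r\to\infty$ on which (1) equals $2\gamma r/((1-\gamma)d)$, while the policy of Pan et al. loses at least $(1-\gamma)\gamma^4r/64-o(r)$ against a greedy policy. Hence (1) fails for large $d$.*

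## 8. Conclusion and discussion

For every fixed discount factor, multi-round allocation admits an efficient approximation scheme and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fully polynomial one. Heterogeneity causes no loss beyond the chosen accuracy.

The scheme is a theoretical result. Its dependence on $\varepsilon$ is too large for direct use, and we report no experiments. It also deteriorates as $\gamma\to1$. We leave open both a scheme uniform in $\gamma$ and an extension to referrer-dependent arrivals.

## A. The single-round scheme

This appendix proves Theorem 4.1. Let $\mathbf k^*$ be optimal, with value $\mathrm{OPT}$, and put $Y_i=\min\{k_i^*,X_i\}$ and $N^*=\sum_iY_i$. We may assume $\mathrm{OPT}>0$.

By subadditivity, $\mathrm{OPT}$ is within a factor $n$ of $\max_i\mathbb E\,u(\min\{s,X_i\})$. After trying $O(\log(2n))$ scalings of $u$, we may therefore assume $1/2\le\mathrm{OPT}\le1$. Any allocation can be evaluated exactly by convolution. So we may enumerate guesses and return the best allocation that any of them produces.

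Fix $\eta\in(0,1/4]$, and set $\Lambda=4\ln(e/\eta)$ and $B=2\Lambda+3$. We will achieve additive error $O(\eta\log^2(1/\eta))$.

### A.1 Reduction to bounded size

For $q\in[b]$, define $u^{[q]}(m)=\min\{u(m),\,m\,u(q)/q\}$. This regular function is linear up to $q$ and equals $u$ from $q$ onward.

**Lemma A.1.** *Some $q_0\in[s]$ satisfies $\mathbb E\,u^{[q_0]}(N^*)\ge\mathrm{OPT}-\eta$ and $\sum_i\mathbb E\,u^{[q_0]}(Y_i)\le1+\Lambda$.*

*Proof.* Let $q_0$ be the least positive integer with $\sum_i\mathbb E\min\{Y_i/q_0,1\}\le\Lambda$. Then $q_0\le s$. Put $Z_i=\min\{Y_i/q_0,1\}$ and $Z=\sum_iZ_i$.

If $q_0=1$, then $u^{[q_0]}=u$ and the first claim is immediate. Otherwise, minimality gives $\mathbb EZ\ge\Lambda(q_0-1)/q_0\ge\Lambda/2$. Using $e^{-z}\le1-z/2$ on $[0,1]$,

$$\Pr(N^*<q_0)\le\Pr(Z<1)\le e\,\mathbb Ee^{-Z}\le e^{1-\Lambda/4}=\eta.$$

Since $u$ is nondecreasing, $\mathbb E[u(N^*)\mathbf 1\{N^*<q_0\}]\le\eta\,\mathrm{OPT}$. This proves the first claim.

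For the second claim, we show that $\sum_iu^{[q_0]}(Y_i)\le\max\{1,Z\}\,u(N^*)$. If $N^*<q_0$, the left side is $u^{[q_0]}(N^*)\le u(N^*)$. Otherwise, $u^{[q_0]}(Y_i)=Z_i\,u(\max\{Y_i,q_0\})\le Z_i\,u(N^*)$ for each $i$.

Now $\max\{1,Z\}\le1+Z-Z_i$, and $Z-Z_i$ is independent of $Y_i$. Jensen's inequality gives

$$1\ge\mathbb E\,u(N^*)\ge\sum_i\mathbb E\frac{u^{[q_0]}(Y_i)}{1+Z-Z_i}\ge\frac{\sum_i\mathbb E\,u^{[q_0]}(Y_i)}{1+\Lambda}.\qquad\square$$

Let $g$ be the least positive integer with $u^{[q_0]}(g)\ge\eta^2$. We have $g\le s$, because $u^{[q_0]}(s)\ge1/4$. The algorithm guesses $q_0$ and $g$. Define

$$w=u^{[\max\{q_0,g\}]},\qquad v(m)=w(gm).$$

These functions are regular and have the following properties.

- We have $u^{[q_0]}-\eta^2\le w\le u^{[q_0]}$, since the two functions agree from $g$ onward.
- We have $v(1)\ge\eta^2$. If $g>1$, then also $v(1)\le2u^{[q_0]}(g-1)<2\eta^2$.
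- The function $w$ is linear on $[0,g]$, so by (2) it is Lipschitz with constant $v(1)/g$.

Round $\min\{k,X_i\}/g$ to an adjacent integer $R_i(k)$, without bias and independently across $i$. Let $\sigma_i(k)$ be $\mathbb E\,v(R_i(k))$ rounded up to a multiple of $1/n$. For an allocation $\mathbf k$ on any subset of the frontier, define

$$S(\mathbf k)=\sum_iR_i(k_i),\qquad\sigma(\mathbf k)=\sum_i\sigma_i(k_i).$$

We call $\sigma(\mathbf k)$ the *size* of $\mathbf k$. Subadditivity and Markov's inequality give

$$\mathbb E\,v(S(\mathbf k))\le\sigma(\mathbf k),\qquad\sum_i\Pr(R_i(k_i)\ne0)\le\sigma(\mathbf k)/v(1). \tag{4}$$

**Lemma A.2.** *We have $\sigma(\mathbf k^*)\le B$. Every $\mathbf k$ of size at most $B$ satisfies $|\mathbb E\,v(S(\mathbf k))-\mathbb E\,w(N(\mathbf k))|\le\eta\sqrt{2B}$.*

*Proof.* When $Y_i\ge1$, regularity gives $v(R_i(k_i^*))\le w(Y_i)(1+gR_i(k_i^*)/Y_i)$. Hence $\mathbb E\,v(R_i(k_i^*))\le2\,\mathbb E\,w(Y_i)$. By Lemma A.1, $\sigma(\mathbf k^*)\le2(1+\Lambda)+1=B$.

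The second claim is trivial if $g=1$. Otherwise, note that $\operatorname{Var}(R_i\mid X_i)\le\Pr(R_i\ne0\mid X_i)$. By the Lipschitz property, Cauchy–Schwarz and (4), the difference is at most

$$v(1)\,\mathbb E|S-N/g|\le v(1)\sqrt{B/v(1)}\le\eta\sqrt{2B}.\qquad\square$$

### A.2 Covering the marginal utilities

For a random variable $Z$ in $\mathbb N$, define $f_Z(y)=\mathbb E[v(Z+y)-v(Z)]$. This function is nondecreasing, and $0\le f_Z\le v$.

**Lemma A.3.** *Let $L=\eta^{-4/5}\log^3(\eta^{-1}\log b)$. In time $\operatorname{poly}(b)e^{O(L)}$ one can list a family $\mathcal H$ of $e^{O(L)}$ functions with the following property. Whenever $\mathbb E\,v(Z)\le B$, some $h\in\mathcal H$ satisfies $|f_Z(y)-h(y)|\le4\eta\,v(y)$ for all $y\in\mathbb N$.*

*Proof.* We construct $h$ from $Z$ and then count its possible descriptions. Since $v$ is constant from $b$ onward, we may assume $Z,y\le b$.

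**Discretization.** Put $H=B/\eta$ and $h(0)=0$. If $v(y)>H$, set $h(y)=v(y)$. This is accurate enough, because $v(y)-B\le f_Z(y)\le v(y)$. If $v(1)>H$ we are done, so assume otherwise.

Let $\zeta=\eta^3/(2H)$. Let $\Gamma$ consist of $0$ and all integers $x=\lceil(1+\zeta)^j\rceil\le b$, $j\ge0$, with $v(x)\le H$. Then $|\Gamma|=O(\zeta^{-1}\log b)$. Each $x\le b$ with $v(x)\le H$ rounds down to some $\underline x\in\Gamma$ with $x\le(1+\zeta)\underline x$.

Set $Z'=\underline Z$ if $v(Z)\le H$, and $Z'=0$ otherwise. Write $f=f_{Z'}$. Take $y\ge1$ with $v(y)\le H$, and compare the increments $v(Z+y)-v(Z)$ and $v(Z'+\underline y)-v(Z')$.

- Both lie in $[0,v(y)]$, and $\Pr(v(Z)>H)\le\eta$.
- When $v(Z)\le H$, rounding lowers each of $v(Z+y)$ and $v(Z)$ by an amount in $[0,2\zeta H]$, by (2). Moreover, $2\zeta H=\eta^3\le\eta\,v(y)$.

Thus $|f_Z(y)-f(\underline y)|\le2\eta\,v(y)$. We set $h(y)=h(\underline y)$. It remains to achieve $|f-h|\le2\eta v$ on $\Gamma\setminus\{0\}$.

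**Knots.** Put $\rho=\eta^{2/5}$ and $y_1=1$. Let $y_{j+1}$ be the least $y\in\Gamma$ above $y_j$ that satisfies one of the following, and stop if there is none:

- (i) $f(y)-f(y_j)>\rho^2v(y_j)$;
- (ii) $v(z+y)-v(z+y_j)>\rho\,v(y_j)$ for some $z\in\Gamma$.

On $\Gamma\setminus\{0\}$ we have $\eta^2\le f+\eta^2\le2v\le2H$. A step of type (i) therefore multiplies $f+\eta^2$ by at least $1+\rho^2/2$. There are $O(\rho^{-2}\log(1/\eta))$ such steps.

For a step of type (ii), inequality (2) gives

$$\rho\,v(y_j)<(y_{j+1}-y_j)\,\frac{v(z+y_j)}{z+y_j}.$$

Bounding the fraction by $v(y_j)/y_j$ shows that $y_{j+1}>(1+\rho)y_j$. Bounding its numerator by $2H$ shows that $z+y_{j+1}\le Ky_{j+1}$, where $K=\lceil3H/(\rho\eta^2)\rceil$. Consequently,

$$v(Ky_{j+1})\ge v(z+y_{j+1})>(1+\rho)v(y_j).$$

After $O(\rho^{-1}\log K)$ further steps of type (ii), the current knot is at least $Ky_{j+1}$, so $v$ has grown by a factor $1+\rho$. Such growth can occur only $O(\rho^{-1}\log(1/\eta))$ times. Hence there are $O(\eta^{-4/5}\log^2(1/\eta))$ knots in total.

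**Sampling between knots.** For $y\in\Gamma\setminus\{0\}$, let $y_j$ be the last knot not exceeding $y$. Neither (i) nor (ii) holds at $y$. So the variable

$$\frac{v(Z'+y)-v(Z'+y_j)}{v(y_j)}$$

lies in $[0,\rho]$ and has mean at most $\rho^2$. Its variance is therefore at most $\rho^3$.

By Bernstein's inequality, the average of $t$ independent copies misses the mean by more than $\eta$ with probability at most

$$2\exp\Big(-\frac{t\eta^2}{2\rho^3+2\rho\eta/3}\Big)\le2\exp(-t\eta^{4/5}/3).$$

Take $t=\lceil3\eta^{-4/5}\ln(4|\Gamma|)\rceil$. By a union bound, some $z_1,\dots,z_t\in\Gamma$ achieve error at most $\eta$ for every $y$. Let $\phi_j$ be $f(y_j)$ rounded down to a multiple of $\eta^3$, and set

$$h(y)=\phi_j+\frac1t\sum_{\ell=1}^t\big(v(z_\ell+y)-v(z_\ell+y_j)\big).$$

Then $|f(y)-h(y)|\le\eta^3+\eta\,v(y_j)\le2\eta\,v(y)$.

**Counting.** The knots, the values $\phi_j$ and the points $z_\ell$ determine $h$. They form $O(\eta^{-4/5}\log^2(\eta^{-1}\log b))$ entries, each with $(\eta^{-1}\log b)^{O(1)}$ possible values. Let $\mathcal H$ contain the functions given by all such descriptions. $\square$

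### A.3 Merging allocations

The *profile* of an allocation on an interval $I\subseteq[n]$ is $\omega=(I,|\mathbf k|,\sigma(\mathbf k))$. We consider only profiles with $|\mathbf k|\le s$ and size at most $B$. There are $O(n^3bB)$ of them.

For each attainable profile we build lists $\mathcal L_0(\omega)\subseteq\mathcal L_1(\omega)\subseteq\cdots$ as follows.

- For every $h\in\mathcal H$, the list $\mathcal L_0(\omega)$ contains an allocation of profile $\omega$ maximizing $\sum_{i\in I}\mathbb E\,h(R_i(k_i))$. A knapsack dynamic program over vouchers and size finds it in polynomial time.
- To form $\mathcal L_{j+1}(\omega)$, consider all concatenations of two members of level-$j$ lists that have profile $\omega$. If there are any, then for every $h\in\mathcal H$ add one that maximizes $\mathbb E\,h(S(\mathbf k))$.

Thus $|\mathcal L_j(\omega)|\le(j+1)|\mathcal H|$. Call an allocation *$j$-simple* if its interval splits into at most $2^j$ subintervals, each of which is a single individual or has size at most $\eta^3$.

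**Lemma A.4.** *Let $\mathbf k^\circ$ be $j$-simple with profile $\omega=(I,c,\sigma)$. Let $Z$ be independent of the variables indexed by $I$, with $\mathbb E\,v(Z)\le B-\sigma$. Then some $\mathbf k\in\mathcal L_j(\omega)$ satisfies*

$$\mathbb E\,v(Z+S(\mathbf k))\ge\mathbb E\,v(Z+S(\mathbf k^\circ))-(8j+10)\eta\sigma.$$

*Proof.* Choose $h$ for $Z$ by Lemma A.3. Note that $\mathbb E\,v(Z+S)=\mathbb E\,v(Z)+\mathbb E f_Z(S)$.

Let $j=0$. If $I$ is a singleton, the profile determines the allocation. Otherwise $\sigma\le\eta^3$. For any allocation of profile $\omega$, both $f_Z(S)$ and $\sum_if_Z(R_i)$ lie in $[0,\sum_iv(R_i)]$. They agree unless at least two of the $R_i$ are nonzero. By (4), their expectations differ by at most

$$\sum_{i\ne i'}\mathbb E\,v(R_i)\Pr(R_{i'}\ne0)\le\sigma^2/\eta^2\le\eta\sigma.$$

Hence $\mathbb Ef_Z(S)$ is within $5\eta\sigma$ of $\sum_i\mathbb E\,h(R_i)$. Maximizing the latter loses at most $10\eta\sigma$.

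For the inductive step, suppose $\mathbf k^\circ$ is $(j+1)$-simple. If it is also $j$-simple, we are done. Otherwise, split it into $j$-simple parts $\mathbf k_1^\circ$ and $\mathbf k_2^\circ$.

Replace the first part by a list member $\mathbf k_1$, applying the hypothesis to $Z+S(\mathbf k_2^\circ)$. Then replace the second part, applying it to $Z+S(\mathbf k_1)$. Both applications are valid by subadditivity and (4), because replacements preserve size. Together they lose at most $(8j+10)\eta\sigma$.

The result is one of the concatenations considered for $\mathcal L_{j+1}(\omega)$. Each of these satisfies $|\mathbb Ef_Z(S)-\mathbb E\,h(S)|\le4\eta\sigma$. The one kept for $h$ therefore loses at most $8\eta\sigma$ more. $\square$

*Proof of Theorem 4.1.* Scan $\mathbf k^*$ from left to right. Whenever the next individual would raise the size of the current interval above $\eta^3$, close the interval and make that individual a singleton. This gives at most $2B/\eta^3+1$ pieces. So $\mathbf k^*$ is $J$-simple for $J=\lceil\log_2(2B/\eta^3+1)\rceil$.

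Apply Lemma A.4 with $Z=0$, followed by Lemmas A.1 and A.2. Some allocation $\mathbf k$ in a level-$J$ list satisfies

$$\mathbb E\,u(N(\mathbf k))\ge\mathrm{OPT}-\eta-\eta^2-2\eta\sqrt{2B}-(8J+10)\eta B.$$

The loss is $O(\eta\log^2(1/\eta))$. A suitable $\eta=\Theta(\delta/\log^2(1/\delta))$ makes it at most $\delta/2\le\delta\,\mathrm{OPT}$. The running time is $\operatorname{poly}(n,b,1/\eta)\,e^{O(L)}$, which gives the stated bound. $\square$

## B. Multi-round decomposition

We begin with a form of the sampling property of fractionally subadditive functions (Feige, 2009).

**Lemma B.1.** *Adding individuals never decreases $\Phi$. If a random set $T\subseteq[m]$ contains each index with probability at least $\theta$, then $\mathbb E_T\Phi(r,\mathcal D_T)\ge\theta\,\Phi(r,\mathcal D_{1:m})$. Consequently, $\Phi_{\mathcal Q}(r,\cdot)$ is regular for every $\mathcal Q$.*

*Proof.* Added individuals can be given no vouchers, which proves the first claim.

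For the second, take an optimal $(s,\mathbf k)$ and withhold the vouchers outside $T$. Let $N_T$ count the remaining recruits. When $N\ge1$, regularity gives $u_{r-s}(N_T)\ge u_{r-s}(N)N_T/N$. Also $\mathbb E[N_T\mid X_{1:m}]\ge\theta N$. Taking expectations proves the claim.

Choosing $T$ uniformly among sets of a fixed size shows that $\Phi_{\mathcal Q}(r,m)/m$ is nonincreasing. $\square$

*Proof of Proposition 6.1.* Condition on the earlier rows. The sampled values lie in $[0,b]$, and their mean lies between $(1-\delta)\Phi_{\widehat{\mathcal P}}(r,m)$ and $\Phi_{\widehat{\mathcal P}}(r,m)$. By Hoeffding's inequality, each average is within $\delta/2$ of its mean except with probability $\xi/b^2$.

So, with probability at least $1-\xi$, all entries satisfy

$$(1-\delta)\Phi_{\widehat{\mathcal P}}-\delta\le a\le\Phi_{\widehat{\mathcal P}}.$$

Taking $m'=m$ in Step 3 gives the lower bound in (3). Regularity of $\Phi_{\widehat{\mathcal P}}(r,\cdot)$ gives $\Phi_{\widehat{\mathcal P}}(r,m')\min\{1,m/m'\}\le\Phi_{\widehat{\mathcal P}}(r,m)$, and hence the upper bound. $\square$

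*Proof of Proposition 7.1.* Let $(s,\mathbf k)$ attain $\Phi(r,\mathcal D_{1:n})$. Consider the following function of the capacities:

$$G=u_{r-\hat s}(N(\hat{\mathbf k}))-(1-\delta)\,u_{r-s}(N(\mathbf k)).$$

Its mean under the estimates is nonnegative, by the guarantee of $\mathsf{Alloc}$. It is a difference of two coordinatewise nondecreasing functions with values in $[0,r]$. Changing one capacity therefore changes $G$ by at most $r$. Couple each $\mathcal D_i$ with $\widehat{\mathcal D}_i$ maximally and sum over $i$. $\square$

*Proof of Proposition 7.2.* Let $\mathcal Q$ be the minimum of the measures $(1-\alpha)\widehat{\mathcal P}$ and $\mathcal P$. Its mass is at least $1-\alpha-\beta$. Draw a frontier from $\widehat{\mathcal P}^{\otimes m}$ and modify it in three steps.

1. Delete each member independently with probability $\alpha$. By Lemma B.1, this lowers $\mathbb E\Phi$ by at most $\alpha r$.
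2. Keep each survivor $\mathcal D$ with probability $\frac{d\mathcal Q}{d((1-\alpha)\widehat{\mathcal P})}(\mathcal D)$. This step deletes someone with probability at most $\beta m$, so it costs at most $\beta mr$.
3. Fill each vacancy independently from the normalized measure $\mathcal P-\mathcal Q$. This cannot lower $\Phi$.

The resulting frontier has law $\mathcal P^{\otimes m}$. Exchanging the two populations gives the other inequality. $\square$

*Proof of Theorem 7.3.* Assume (3). Run any policy in the true model, and let $r_t$ be the budget left after round $t$, with $r_0=r$. After termination, set $N_t=0$ and keep $r_t$ fixed. Define

$$x_t=\mathbb EN_t,\qquad y_t=\mathbb E\,W(r_t,N_t),\qquad z_t=x_t+\gamma y_t,\qquad e_t=\mathbb E[(\alpha+\beta N_t)r_t].$$

Since $N_tr_t\le(r_{t-1}-r_t)r_t\le(r_{t-1}^2-r_t^2)/2$, every policy satisfies

$$\sum_{t\ge1}\gamma^te_t\le\Delta:=\frac{\gamma r\alpha}{1-\gamma}+\frac{\gamma r^2\beta}{2}.$$

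**Our policy.** For $t\ge1$, the guarantee of $\mathsf{Alloc}$, Proposition 7.2 and (3) give

$$x_{t+1}+\gamma y_{t+1}\ge(1-\delta)\,\mathbb E\,\Phi_{\mathcal P}(r_t,N_t)\ge y_t-e_t.$$

Multiply by $\gamma^t$ and sum over $t\ge1$. The terms $y_t$ telescope, leaving $V^{\widehat\pi}_{\mathcal P}\ge z_1-\Delta$. By Proposition 7.1,

$$V^{\widehat\pi}_{\mathcal P}\ge(1-\delta)\Phi(r,\mathcal D_{1:n})-r\sum_i\|\mathcal D_i-\widehat{\mathcal D}_i\|_{\rm TV}-\Delta. \tag{5}$$

**An optimal policy.** From here on, $x_t,y_t,z_t,e_t$ refer to an optimal policy. By the definition of $\Phi$ and Proposition 7.2,

$$z_{t+1}\le\mathbb E\,\Phi_{\mathcal P}(r_t,N_t)\le\mathbb E\,\Phi_{\widehat{\mathcal P}}(r_t,N_t)+e_t.$$

The lower bound in (3) then yields $z_t\ge(1-\delta)x_t+\gamma(1-\delta)^2z_{t+1}-\gamma e_t$. Unrolling this recursion gives

$$\Phi(r,\mathcal D_{1:n})\ge z_1\ge(1-\delta)\sum_{t\ge1}\gamma^{t-1}(1-\delta)^{2(t-1)}x_t-\Delta. \tag{6}$$

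**The effective horizon.** We may assume $V^*_{\mathcal P}>0$. No one is ever recruited unless $N_1\ge1$, so

$$\sum_tx_t\le r\Pr(N_1\ge1)\le b\,V^*_{\mathcal P}.$$

Let $T$ equal $t-1$ with probability $\gamma^{t-1}x_t/V^*_{\mathcal P}$. Then $\mathbb E\gamma^{-T}\le b$, and Jensen's inequality gives $\mathbb ET\le\ln b/(1-\gamma)$. The sum in (6) is therefore

$$V^*_{\mathcal P}\,\mathbb E(1-\delta)^{2T}\ge(1-2\delta\,\mathbb ET)\,V^*_{\mathcal P}\ge(1-\varepsilon/2)\,V^*_{\mathcal P}.$$

Substitute (6) into (5). Since $(1-\delta)^2\ge1-\varepsilon/2$ and $2\Delta=c_{r,\gamma}\alpha+\gamma r^2\beta$, the bound follows.

**Running time.** We call Theorem 4.1 at most $\operatorname{poly}(b,1/\delta)\log(2/\xi)$ times. Because $\ln b\le1/\delta$, its exponent is $O(\delta^{-5/6})$. With $x=1/(\varepsilon(1-\gamma))$, Young's inequality gives $C(x\ln b)^{5/6}\le\ln b+C^6x^5$ for any constant $C>0$. This proves the time bound. $\square$

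## C. Deferred Proofs

Members of the initial frontier are called *seeds*.

*Proof of Proposition 5.1.* Put $h=r/2$, and let every recruit have capacity $r$. One seed has capacity $r$ with probability $2/h$, and $0$ otherwise. Another $h$ seeds have Bernoulli$(1/h)$ capacities.

Greedy gives every first-round voucher to the first seed, so its value is at most $2r/h=4$. Instead, give one voucher to each of the other seeds. With probability at least $1-1/e$ someone is recruited, and that person redeems the remaining $h$ vouchers. This earns at least $\gamma(1-1/e)h\ge\gamma r/4$. $\square$

*Proof of Proposition 7.4.* (a) Let all recruits have capacity $0$. Seed 1 has capacity $r$ with probability $\theta>0$, and $0$ otherwise. Seed 2 is estimated to have capacity $0$.

The guarantee for exact estimates forces $\mathbb Ek_1\ge(1-\varepsilon)r$. Now let seed 2 actually have capacity $r$ with probability $\chi$, and $0$ otherwise. The optimum is at least $\chi r$, while the policy earns at most $\theta r+\varepsilon\chi r$. Hence $C\ge1-2\varepsilon-\theta/\chi$. Let $\theta\to0$.

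(b) Put $h=r/2$, $\theta=1-(1-\beta)^h\ge h\beta/2$ and $p=\gamma\theta/2$. The only seed has capacity $r$ with probability $p$, and $h$ otherwise.

Under $\mathcal P_0=\widehat{\mathcal P}$, all recruits have capacity $0$. Under $\mathcal P_1$, a recruit is observed to have capacity $r$ with probability $\beta$, and capacity $0$ otherwise. Spending $r$ under $\mathcal P_0$, and $h$ under $\mathcal P_1$, shows that the two optimal values sum to at least $2h+3ph$.

The first action cannot depend on the population. Suppose it gives $s$ vouchers to the seed.

- If $s\le h$, the two values sum to at most $2s+2p(2h-s)\le2h+2ph$.
- If $s=h+t$, then under $\mathcal P_1$ a recruit of capacity $r$ appears with probability at most $\theta+p\theta(1-\theta)\le\theta+p/4$. The values sum to at most $2h+2pt+\frac94p(h-t)\le2h+\frac94ph$.

These bounds also hold on average for a randomized action. So one of the two losses is at least $3ph/8\ge3\gamma r^2\beta/128\ge\gamma r^2\beta/43$. $\square$

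*Proof of Proposition 7.5.* The policy of Pan et al. chooses its first round budget $s^{\rm us}$ to maximize

$$\widehat J(s)=\mathbb E[N_s+\gamma U(r-s,N_s)].$$

Here $N_s$ is the outcome of greedy allocation. The quantity $U(r',m)\le r'$ is the optimal value under $\widehat{\mathcal P}$ when types are unobserved and vouchers are always spread evenly.

Let $r$ be a large multiple of $2d$. Under $\mathcal P$, every recruit has capacity $d$. Under $\widehat{\mathcal P}$, a $1/d$ fraction have capacity $r$ instead. There is one seed, known exactly, whose capacity is $r$ with probability $p=\gamma^2/8$, and $d$ otherwise. Only the middle term of (1) is nonzero, and it has the stated value.

To bound $U(r-d,d)$, spread $r/2$ vouchers over the $d$ individuals. With probability at least $1-1/e$, one of them has capacity $r$, which yields at least $r/(2d)$ recruits. These recruits redeem all of the remaining $r/2-d$ vouchers. Thus, for large $r$,

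$$\widehat J(d)\ge d+\gamma^2(1-1/e)(r/2-d)\ge d+2pr.$$

On the other hand, $\widehat J(s)\le d+pr+(r-s)$ for every $s$. It follows that $r-s^{\rm us}\ge pr$.

Now consider the true model, with any behavior after the first round.

- If the seed has capacity $r$, the reward is at most $r-(1-\gamma)(r-s^{\rm us})\le r-(1-\gamma)pr$.
- Otherwise, round $t$ has at most $d^t$ recruits. The reward is then at most $Td^T+\gamma^Tr$ for every $T$, which is $o(r)$.

Spending everything at once is a greedy policy and earns at least $pr$. The loss is therefore at least $(1-\gamma)p^2r-o(r)$. $\square$

*Proof of Theorem 5.2.* We reduce from maximum independent set. Let $G$ be a graph on $[n]$, with $n\ge2$ and edge set $E\ne\emptyset$.

**Parameters.** Following the Sidon construction of Erdős and Turán (1941), put $a_i=6n^3+4ni^2+2i$ and $m_{ij}=a_i+a_j+2$ for $i<j$. The number $m_{ij}$ determines $i+j$ and $i^2+j^2$, so the $m_{ij}$ are distinct even integers. They lie between $\max_la_l+4$ and $M=24n^3$. Set

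$$R=\lceil400n^5M/\gamma^3\rceil,\quad b=1+\sum_ia_i+R,\quad\kappa=\frac1{100b},\quad q=4\kappa,\quad\lambda=100n^3\kappa^3.$$

For $e\in E$, let $t_e=\lceil R/m_e\rceil$. Since $R\ge2M^2$, we have $t_e\ge n$ and $m_e-\frac12\le R/t_e\le m_e$.

**The population.** Every recruit has survival probabilities

$$\Pr(X\ge\ell)=\kappa\Big(1+\frac{|\{e:t_e\ge\ell\}|}{|E|}\Big)\in[\kappa,2\kappa],\qquad\ell\in[b].$$

For a frontier of recruits, a voucher spent now earns at least $\kappa$. A saved voucher earns at most $2\kappa$, and only if the next frontier is nonempty, which has probability at most $2\kappa b\le1/2$. So it is optimal to spend everything at once, and to spread it evenly. The optimal value of $m\ge1$ recruits with budget $r$ is thus

$$W^*(r,m)=\kappa r+\frac{\kappa}{|E|}\sum_{e\in E}\min\{r,mt_e\}.$$

Write $w(m)=W^*(R,m)\in[0,2\kappa R]$, and let $\partial$ denote the forward difference. The second difference of $\min\{R,mt_e\}$ centered at $m_{ij}$ is $-t_e\max\{0,1-|m_{ij}-R/t_e|\}$. Therefore

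$$\partial^2w(m_{ij}-1)=0\ \text{ if } ij\notin E,\qquad\partial^2w(m_{ij}-1)\le-\frac{\kappa R}{n^2M}\ \text{ if } ij\in E. \tag{7}$$

**The seeds.** Let $I_1,\dots,I_n$ be independent Bernoulli$(q)$ variables. For $S\subseteq[n]$, define

$$c_S=\mathbb E\,\partial^{|S|}w\Big(1+\sum_{i\in S}a_i+\sum_{j\notin S}a_jI_j\Big).$$

For nonempty $S$ we have $|c_S|\le2^{|S|}\kappa R$, and $c_{\{i\}}\in[0,1]$. Put

$$p_i=\frac{\gamma\kappa+\lambda}{1+\gamma c_{\{i\}}}\in[\gamma\kappa/2,\,2\kappa].$$

Seed $0$ has capacity $1$. Seed $i\in[n]$ has capacity $0$, $a_i$ or $a_i+1$, with probabilities $1-q$, $q-p_i$ and $p_i$. The initial budget is $b$. The instance and $c_\emptyset$ are computable in polynomial time by convolution.

**The first allocation.** Vouchers beyond a seed's largest capacity are useless, so we exclude them. Suppose $k_0=0$, or $k_i<a_i$ for some $i$. One more voucher for that seed gains at least $q=4\kappa$ now and costs at most $2\kappa$ later. An optimal allocation therefore has $k_0=1$ and $k_i=a_i+x_i$ for some $x\in\{0,1\}^n$. Its value is

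$$F(x)=1+q\sum_ia_i+\sum_ip_ix_i+\gamma\,\mathbb E\,W^*(R-|x|,N).$$

If at most one of the seeds $1,\dots,n$ recruits anyone, then $Nt_e\le R-n$ for every $e$. In that case $W^*(R-|x|,N)=w(N)-\kappa|x|$. In all cases the two sides differ by at most $\kappa n$. Substituting this expression therefore changes $F$ by at most $\kappa n\binom n2q^2\le8n^3\kappa^3$.

The law of $\min\{k_i,X_i\}$ is that of $a_iI_i$, with mass $p_ix_i$ moved from $a_i$ to $a_i+1$. Hence

$$\mathbb E\,w(N)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}p_ix_i.$$

We group the terms of $F$ by degree.

- The coefficient of each $x_i$ is $p_i(1+\gamma c_{\{i\}})-\gamma\kappa=\lambda$.
- Each $c_{\{i,j\}}$ is within $8nq\kappa R$ of $\partial^2w(m_{ij}-1)$. Replacing all of them changes $F$ by at most $64n^3\kappa^4R$.
- The terms of degree at least three total at most $\kappa R\sum_{j\ge3}(4n\kappa)^j\le128n^3\kappa^4R$ in absolute value.

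Since $\kappa R\le1/100$, all errors together are at most $10n^3\kappa^3=\lambda/10$. Put $F_0=1+q\sum_ia_i+\gamma c_\emptyset$ and $\lambda_{ij}=-\gamma p_ip_j\,\partial^2w(m_{ij}-1)$. By (7),

$$\Big|F(x)-F_0-\lambda|x|+\sum_{ij\in E}\lambda_{ij}x_ix_j\Big|\le\frac\lambda{10},\qquad\lambda_{ij}\ge\frac{\gamma^3\kappa^3R}{4n^2M}\ge\lambda\quad(ij\in E).$$

Removing an endpoint of a selected edge never decreases $\lambda|x|-\sum_{ij\in E}\lambda_{ij}x_ix_j$. The maximum of this expression is therefore $\lambda\iota$, where $\iota$ is the independence number of $G$. Thus $|V^*_{\mathcal P}-F_0-\lambda\iota|\le\lambda/10$.

Run the assumed algorithm with $\varepsilon=\lambda/(10b)$, whose inverse is polynomial in $n$. Rewards lie in $[0,b]$, so polynomially many simulations estimate the value of its policy to within $\lambda/10$, with probability at least $0.99$. With probability at least $2/3$, the estimate is then within $3\lambda/10$ of $F_0+\lambda\iota$. This determines $\iota$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
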